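# The Price of Treatment-Blind Machine Learning in Online Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MLRATE estimator of Guo et al. (2021) scales to large experimentation platforms because its machine learning step never looks at the treatment assignments: predictions are computed once, stored, and reused. We determine how much precision any method of this kind must give up. We allow an arbitrary treatment-blind encoding of $d$ covariates into $o(d)$ bits per user, followed by an arbitrary analysis. For two arms with shares $p\le q$, the minimax ratio of mean squared error to the semiparametric efficiency bound converges to $q(p^2+q^2)/\{p(1-2p^2)\}$. A single stored prediction, a conditional mean that overweights the tails, attains this constant. The worst case of MLRATE is $1/(pq)-3$, so it can be improved at every unequal split, but always by a factor below $1.1$. With further arms the worst case of MLRATE is infinite. The minimax ratio is then finite exactly when the larger of the two compared arms outweighs all the remaining arms together.

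## 1 Introduction

Regression adjustment lets an online experiment reach a given precision with fewer users (Deng et al., 2013; Lin, 2013). Guo et al. (2021) bring machine learning (ML) into this adjustment in a form that a large platform can afford. Their estimator, MLRATE, cross-fits a prediction of the outcome from the covariates, stores it, and includes it in a linear regression. The learner is never told who was treated. One training run can therefore serve many experiments, and the analysis of an experiment never touches the raw covariates.

This convenience has a statistical cost. Fitting a separate model in each arm attains the semiparametric efficiency bound, and MLRATE in general does not (Jin and Ba, 2023). However, arm-specific models must be refitted for every experiment. It has been unclear whether the loss comes from the particular choices in MLRATE or from blindness itself. A platform could change the loss function, store many predictions per user, or replace the linear step. How much of the gap could it close?

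Our answer has three parts. First, we prove an efficiency bound for all treatment-blind pipelines, with no restriction on the learner or on the final analysis. It is the classical bound with the covariate replaced by the pooled conditional distribution of the outcome. Second, we find the minimax ratio of the error of a blind pipeline to the classical bound. The ratio is explicit for every two-arm design, and for every treatment–control comparison when the treatment arms have equal size. It equals $1$ only for a 50/50 split, is $7.53$ for a 10/90 split, and is infinite for three equal arms. Third, we attain the ratio with estimators that keep the structure of MLRATE and have valid confidence intervals (CIs). With two arms the gain over MLRATE is small. With more arms it can be unbounded.

## 2 Treatment-blind prediction and its limits

### 2.1 Setup & motivation

We observe $N$ iid copies of $(X,T,Y)$, where $|Y|\le1$ and the arm $T\in\{0,1,2\}$ is independent of the covariates $X$. The known shares $\pi_a=P(T=a)$ are
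$$\pi_1=p,\qquad \pi_0=q,\qquad \pi_2=r=1-p-q,$$
labelled so that $0<p\le q$. The target is $\alpha=E[Y\mid T=1]-E[Y\mid T=0]$. Group 2 collects all other arms present in the training data, so an A/B test has $r=0$. All spaces are standard Borel, and $C$ denotes a constant that may change from line to line.

For a covariate $Z$ independent of $T$, let $\mu_a(Z)$ and $\sigma_a^2(Z)$ be the mean and variance of $Y$ given $Z$ and $T=a$. Put $\mu=(\mu_1,\mu_0)$, $\tau=\mu_1-\mu_0$ and $s=\sigma_1^2/p+\sigma_0^2/q$. The efficiency bound based on $Z$ is (Hahn, 1998)
$$V(Z)=E\,s(Z)+\operatorname{Var}\tau(Z).$$
The difference in means has asymptotic variance $V(\varnothing)$, and arm-specific learning achieves $V(X)$.

**Definition 1.** A *blind pipeline with $b$ bits per user* consists of a message $M=M((X_i,Y_i)_{i\le N},\omega)$ taking at most $2^{Nb}$ values, and an estimate $\widehat\alpha=\widehat\alpha(M,(T_i,Y_i)_{i\le N},\omega)$. Here $\omega$ is an independent random seed, and both maps are arbitrary.

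MLRATE is such a pipeline, with $M$ the column of stored predictions. The definition also admits embeddings, in-sample fits, joint encodings of all users, and a second round of ML on the stored values. Some limit on $b$ is needed, since otherwise the message could be $X$ itself.

To see the obstacle, take three equal arms and a binary covariate. Let the outcomes in arms $(1,0,2)$ be $(1,0,-1)$ at one value of the covariate and $(0,-1,1)$ at the other. Adjusting for this covariate removes all the noise. Yet the pooled outcome is uniform on $\{-1,0,1\}$ at both values, so a blind learner cannot tell this covariate from an irrelevant one.

What the learner can estimate is $F_x$, the law of $Y$ given $X=x$ with the arms pooled. We identify laws with distribution functions and write $\|F-F'\|_1=\int|F-F'|$ for their Wasserstein distance. MLRATE targets the mean $m(x)$ of $F_x$.

### 2.2 Related work

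Efficient adjustment with arm-specific models goes back to Robins et al. (1994). Versions with ML or linear calibration are given by Jin and Ba (2023), Cohen and Fogarty (2020) and Bannick et al. (2023). The closest earlier result is the observation of Jin and Ba that the single predictor in MLRATE is generally inefficient. Schuler et al. (2022) show that one prognostic score suffices under a constant treatment effect. The source of the two-arm loss is also known: the best adjustment weights each arm by the share of the *other* arm (Rubin and van der Laan, 2008; Lin, 2013). These papers analyze particular estimators. We know of no earlier bound covering all blind methods, nor of a blind method shown to be minimax.

Our lower bound borrows from estimation under communication constraints. Hiding one relevant coordinate among many is the device of Shamir (2014). Hadar et al. (2019) estimate a correlation under a bit budget, and bound its error using strong data processing, a reduction to independence, and the van Trees inequality. We follow that outline. The new step is a perturbation that keeps the treatment randomized and loses no constant factor. Our upper bounds use the resistance of trimmed means to contamination (see Lugosi and Mendelson, 2021) and an overlap argument of the kind used by Steinhardt et al. (2018). Proposition 1 is a routine cross-fitting argument, included because we need it uniformly and for possibly degenerate features.

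### 2.3 Estimation and inference with distributional features

Let $w_1=1/p$, $w_0=-1/q$ and $w_2=0$. Terms multiplied by $w_2$ are zero.

> **Algorithm 1.**
> **Input:** data split at random into a fixed number $K\ge2$ of equal folds $I_k$; a learner of $F_x$; a Lipschitz map $\phi$ from laws on $[-1,1]$ to $\mathbb R^L$; a penalty $\lambda$.
> 1. For each $k$, fit $\widehat F^{(k)}$ on $(X_i,Y_i)_{i\notin I_k}$. Let $\widehat g_k(x)$ be $\phi(\widehat F^{(k)}_x)$ rounded to $b$ bits. Store $\widehat g_k(X_i)$ for $i\in I_k$, and put $\widehat G_i=(1,\widehat g_k(X_i))$.
> 2. For $a=0,1$, let $\widehat\theta_a$ minimize $(N\pi_a)^{-1}\sum_{T_i=a}(Y_i-\theta^\top\widehat G_i)^2+\lambda\|\theta\|^2$.
> 3. Return the sample mean $\widehat\alpha$ and sample variance $\widehat\sigma^2$ of
> $$\widehat\varphi_i=w_{T_i}(Y_i-\widehat\theta_{T_i}^\top\widehat G_i)+(\widehat\theta_1-\widehat\theta_0)^\top\widehat G_i .$$

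**Remark 1.** With $r=0$, $\lambda=0$ and $\phi$ the mean, $\widehat\alpha$ is MLRATE. The penalty serves only to handle constant or collinear features.

**Remark 2.** For two arms with $p<q$ we propose the single feature
$$g^\star(x)=m(x)+\frac{(q-p)^2}{1-2p^2}\{m(x)-\nu(x)\},\qquad \nu(x)=\frac1{q-p}\int_p^qF_x^{-1}(u)\,du. \tag{1}$$
Here $\nu$ is the conditional $p$-trimmed mean. It tracks the larger arm, so $m-\nu$ carries information about the smaller arm. When $p=q$ we set $g^\star=m$.

### 2.4 The asymptotic price of blindness

Let $\mathcal S_d$ consist of all laws as in Section 2.1 for which $X\in\{\pm1\}^d$ and the law of $Y$ given $(X,T)$ depends on $X$ through one unknown coordinate. Proofs are deferred to the Appendix.

**Assumption 1.** i) $\mathcal P_N$ is a class of laws as in Section 2.1, with fixed shares. ii) Some learner satisfies $\sup_{P\in\mathcal P_N}E\|\widehat F^{(k)}_X-F_X\|_1^2\to0$, where $X$ is a fresh draw. iii) $\mathcal S_d\subseteq\mathcal P_N$, where $d=d_N$. iv) $b\to\infty$ and $b/d\to0$.

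Condition ii) asks for consistency at no particular rate. Condition iii) asks only that the class contain very simple models. Both hold for $\mathcal P_N=\mathcal S_d$ when $\log d=o(N)$, by Lemma 1.

For a pair of functions $f=(f_1,f_0)$, the score $\varphi_f=w_T(Y-f_T(X))+f_1(X)-f_0(X)$ has mean $\alpha$ and
$$\operatorname{Var}\varphi_f=V(X)+E\,\Gamma(\mu(X)-f(X)),\qquad \Gamma(u)=\frac{u_1^2}p+\frac{u_0^2}q-(u_1-u_0)^2\ge0. \tag{2}$$
Given features $g$, put $G=(1,g(X))$ and $f_\theta=(\theta_1^\top G,\theta_0^\top G)$. Define $V_{\rm lin}(g)=\min_\theta\operatorname{Var}\varphi_{f_\theta}$.

**Proposition 1.** *Assume condition i). Suppose the cross-fitted features $\widehat g_k$ and nonrandom targets $g=g_P$ take values in a fixed bounded set. Suppose $E\|\widehat g_k(X)-g(X)\|^2\le\epsilon_N^2$ on $\mathcal P_N$, where $\epsilon_N\ge N^{-1/2}$. Let $\lambda\to0$ with $\epsilon_N=o(\lambda^4)$. Then there are numbers $\sigma^2=\sigma^2_{N,P}$ with*
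$$V_{\rm lin}(g)\le\sigma^2\le\operatorname{Var}\varphi_{f_\theta}+C\lambda\|\theta\|^2\quad\text{for every }\theta, \tag{3}$$
*such that $NE(\widehat\alpha-\alpha)^2-\sigma^2\to0$ and $\widehat\sigma^2-\sigma^2\to_p0$ uniformly on $\mathcal P_N$. For each $v>0$, $\sqrt N(\widehat\alpha-\alpha)/\widehat\sigma\rightsquigarrow\mathcal N(0,1)$ uniformly over the laws with $V(X)\ge v$.*

In particular, for a fixed law the asymptotic variance is $V_{\rm lin}(g)$. The next result bounds it for the feature (1).

**Proposition 2.** *If $r=0$, then for every law*
$$V_{\rm lin}(g^\star)\le\frac{q(p^2+q^2)}{p(1-2p^2)}\,V(X).$$
*The bound holds already with unit slopes and bounded intercepts.*

We turn to the lower bound. Fix a law $P$ of $(W,T,Y)$ with $W$ independent of $T$, and fix a function $Z=z(W)$. Any law $P'$ of $(W,T,Y)$ can be *padded at position $j$*: set $X_j=W$, and draw the other $d-1$ coordinates of $X$ independently from $P(W\in\cdot\mid Z)$.

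**Theorem 1.** *Suppose that under $P$:*

*(a) $Y$ is independent of $W$ given $Z$, with the arms pooled;*

*(b) $P(Y\in\cdot\mid W,T)\ge2\gamma\rho_Z(\cdot)$ for some $\gamma>0$ and some probability kernel $\rho$.*

*Then there are constants $t_0,C>0$ and laws $P_t$, $|t|\le t_0$, with the following properties. Each satisfies $|dP_t/dP-1|\le C|t|$ and has $T$ independent of $W$ with shares $(p,q,r)$. For all $N,d,b$, every blind pipeline, and $1\le h\le t_0\sqrt N$,*
$$\max_{j\le d}\ \sup_{|t|\le h/\sqrt N}N\,E_{t,j}\{\widehat\alpha-\alpha(P_t)\}^2\ \ge\ V(Z)-C\left(\frac1{h^2}+\frac h{\sqrt N}+e^{Ch^2}\sqrt{\frac bd}\right),$$
*where $E_{t,j}$ refers to $P_t$ padded at position $j$.*

Condition (a) always holds for $Z=F_W$. Condition (b) can be arranged by an arbitrarily small perturbation. Thus, when a covariate is hidden among such decoys and $b=o(d)$, the local minimax bound rises from $V(W)$ to $V(F_W)$. The constant is sharp: by Proposition 1, storing $\mu(Z)$ with $b\to\infty$ attains $V(Z)$ on these neighborhoods.

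Now define the minimax ratio
$$\mathcal R_N(v)=\inf_{\text{blind pipelines}}\ \sup_{P\in\mathcal P_N}\frac{NE_P(\widehat\alpha-\alpha)^2}{\max\{V(X),v\}},$$
where the floor $v>0$ prevents division by zero. Also define
$$R=\sup\frac{V(\varnothing)}{V(W)}. \tag{4}$$
This supremum is over laws with $V(\varnothing)>0$ in which $W\in\{\pm1\}$ is independent of $T$ and, separately, independent of $Y$.

**Theorem 2.** *Under Assumption 1, $\limsup_N\mathcal R_N(v)\le R$ for every $v>0$, and*
$$\lim_{v\downarrow0}\ \liminf_{N}\mathcal R_N(v)=R.$$
*Algorithm 1 comes arbitrarily close to the upper bound with finitely many features.*

Without blindness there is no such loss. On $\mathcal S_d$ with $\log d=o(N)$, Lemma 1 applied within each arm and Proposition 1 give a ratio of at most $1+o(1)$. Since $b=d$ bits suffice to store $X$, the condition $b=o(d)$ cannot be weakened to $b=O(d)$.

**Theorem 3.**
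$$R=\begin{cases}\dfrac{q(p^2+q^2)}{p(1-2p^2)}, & r=0,\\[3mm] \dfrac q{q-r}, & 0<r<p=q,\\[3mm] \dfrac{c+\sqrt{c^2-4pq(q-r)}}{2p(q-r)},\quad c=q-r^2+p(q-r), & p\le r<q,\\[3mm] \infty, & r\ge q.\end{cases}$$
*Moreover, whenever $0<r<q$,*
$$\frac16\cdot\frac q{p(q-r)}\le R\le\frac q{p(q-r)}. \tag{5}$$

We have no closed form in the one remaining case, $0<r<p<q$. There the limit is still exactly (4), and (5) evaluates it within a factor of six.

To compare with MLRATE, let $R_{\rm mean}$ be the supremum of $V_{\rm lin}(m)/V(X)$ over laws with $V_{\rm lin}(m)>0$. This is the worst case of MLRATE with a perfect learner.

**Corollary 1.** *If $r=0$, then*
$$R_{\rm mean}=\frac1{pq}-3,\qquad \frac{R_{\rm mean}}R=1+\frac{p(q-p)^3}{q^2(p^2+q^2)}<1.1.$$
*In this case, under Assumption 1, $\mathcal R_N(v)\to R$ for every $v\in(0,1]$, and Algorithm 1 with $g^\star$ attains the limit. If $r>0$, then $R_{\rm mean}=\infty$.*

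## 3 Extremal examples & numerical results

Two families of laws give all the lower bounds in Theorem 3. For a law as in (4), put $\kappa=P(W=1)\in(0,1)$, $\delta=\mu(1)-\mu(-1)$ and $s_\pm=s(\pm1)$. The law of total variance gives
$$\frac{V(\varnothing)}{V(W)}=\frac{A+\delta_1^2/p+\delta_0^2/q}{A+(\delta_1-\delta_0)^2},\qquad A=\frac{s_+}{1-\kappa}+\frac{s_-}{\kappa}\ge(\sqrt{s_+}+\sqrt{s_-})^2. \tag{6}$$
The ratio is scale invariant, so any bounded outcome may be used.

**Example 1.** Let $W$ be a fair sign. In arm 1 let $Y=W$. In arm 0 let $Y=-W$ with probability $p/q$, and $Y=0$ otherwise. In arm 2 let $Y=0$. For either value of $W$, the pooled law has mass $p$ at each of $\pm1$ and the rest at $0$. Here
$$V(\varnothing)=\frac1p+\frac p{q^2},\qquad V(W)=\frac{p(q-p)}{q^3}+\Big(1+\frac pq\Big)^2. \tag{7}$$

**Example 2.** Let $r>0$ and $r_a=\min(\pi_a,r)$, and fix real numbers $u_0,u_1$. Given $W$, place the mass of each arm as follows.

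| | Arm 1 | Arm 0 | Arm 2 |
|---|---|---|---|
| $W=-1$ | all at $0$ | all at $-u_0$ | $r_1$ at $u_1$, the rest at $0$ |
| $W=1$ | $r_1$ at $u_1$, the rest at $0$ | $r_0$ at $0$, the rest at $-u_0$ | $r_0$ at $-u_0$, the rest at $0$ |

Both rows pool to mass $q$ at $-u_0$, mass $r_1$ at $u_1$, and the rest at $0$. The differences $\delta_a=r_au_a/\pi_a$ are arbitrary, $s_-=0$, and
$$A\to s_+=k_1\delta_1^2+k_0\delta_0^2\quad\text{as }\kappa\to0,\qquad k_a=\frac1{r_a}-\frac1{\pi_a}. \tag{8}$$
If $r<q$, then $k_a\le(1-r/q)/r_a$. Taking $\delta_1=\delta_0$ in (6) gives
$$R\ge\frac q{q-r}\ge\frac1{p+q}. \tag{9}$$
This also holds trivially for $r=0$.

Table 1 evaluates the formulas for some common designs.

**Table 1.** Worst-case ratio of asymptotic mean squared error to the efficiency bound.

| Shares $(p,q,r)$ | MLRATE | Best blind pipeline |
|---|---|---|
| $(1/2,1/2,0)$ | 1 | 1 |
| $(1/3,2/3,0)$ | 1.50 | 1.43 |
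| $(0.2,0.8,0)$ | 3.25 | 2.96 |
| $(0.1,0.9,0)$ | 8.11 | 7.53 |
| $(0.01,0.99,0)$ | 98.01 | 97.06 |
| $(0.4,0.4,0.2)$ | $\infty$ | 2 |
| $(1/4,1/2,1/4)$ | $\infty$ | $4+2\sqrt2$ |
| $(0.1,0.8,0.1)$ | $\infty$ | 11.27 |
| $(1/3,1/3,1/3)$ | $\infty$ | $\infty$ |

These are worst cases, and they require heterogeneous treatment effects. With two arms, $V_{\rm lin}(m)-V(X)$ is at most $(q-p)^2\operatorname{Var}\tau(X)/(pq)$, which is small for subtle treatments. In an A/A test, the setting of the empirical study of Guo et al., there is no loss at all. Such tests therefore cannot measure it.

## 4 Implementation

With two arms there is no need to model the whole conditional distribution. Let $l(x)=F_x^{-1}(p)$ and $u(x)=F_x^{-1}(q)$. Then
$$(q-p)\nu(X)=E\big[\min\{\max\{Y,l(X)\},u(X)\}-p\{l(X)+u(X)\}\mid X\big].$$
Two quantile regressions and one ordinary regression therefore target $\nu$. We suggest storing both $m$ and $\nu$. Their span contains $m$ and $g^\star$, so with consistent learners the estimator is minimax and asymptotically never worse than MLRATE. The feature $\nu$ depends on the split but not on the assignments, so one column serves all experiments with that split.

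The results also bear on design. Users known to be exchangeable with the controls should be counted in the control arm, not in group 2. If a shared model is trained across several arms, keeping $q>r$ is necessary and sufficient for a finite guarantee. When $q\le r$, such a guarantee requires using the assignments during training, or storing of order $d$ bits per user.

## 5 Conclusion

Training once and without the assignments is free in the worst case only for a 50/50 test. For other two-arm tests, nearly all of the worst-case loss of MLRATE is forced by blindness, and a trimmed-mean correction removes the rest. With more arms, the conditional mean has no efficiency guarantee, and distributional features restore one exactly when $q>r$. A closed form for $0<r<p<q$ remains open, as does the tradeoff when $b/d$ tends to a positive constant.

## Appendix

### A Proof of Proposition 1

We first verify (2). With $u=\mu(X)-f(X)$, we have $\varphi_f-\varphi_\mu=w_Tu_T-(u_1-u_0)$. Given $X$, this has mean zero and variance $\Gamma(u)$. It is uncorrelated with $\varphi_\mu$, because $E[\varphi_\mu\mid X,T]=\tau(X)$. Finally, $\operatorname{Var}\varphi_\mu=V(X)$.

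Let $\Sigma=E[GG^\top]$ and $\theta_a^\lambda=(\Sigma+\lambda I)^{-1}E[G\mu_a(X)]$. Let $\varphi_i$ be the score of observation $i$ for $f_{\theta^\lambda}$, and let $\sigma^2$ be its variance. The form $\Gamma$ is a sum of squares of two linear forms $\ell$. Ridge regression is linear in the response, so $\ell(\theta^\lambda)$ is the ridge coefficient for the response $\ell(\mu)$. Compare its penalized loss with that of $\ell(\theta)$, and sum over the two forms. This gives (3). Taking $\theta=0$ shows that $\sigma^2$ is bounded.

Let $\Delta$ be the largest error, over $a=0,1$, of
$$\frac1{N\pi_a}\sum_{T_i=a}\widehat G_i\widehat G_i^\top\quad\text{and}\quad\frac1{N\pi_a}\sum_{T_i=a}\widehat G_iY_i$$
as estimates of $\Sigma$ and $E[G\mu_a(X)]$. It is bounded and $E\Delta^2\le C\epsilon_N^2$, so $\|\Delta\|_{L^4}\le C\epsilon_N^{1/2}$. The penalized Gram matrices have inverses of norm at most $1/\lambda$. Hence
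$$\|\widehat\theta_a\|+\|\theta_a^\lambda\|\le C/\lambda,\qquad\|\widehat\theta_a-\theta_a^\lambda\|\le C\Delta/\lambda^2 .$$

Put $D_a=N^{-1/2}\sum_i(1\{T_i=a\}/\pi_a-1)G_i$, and define $\widehat D_a$ in the same way with $\widehat G_i$. Then $\|D_a\|_{L^4}\le C$. Within a fold, the summands of $\widehat D_a-D_a$ are independent and centered given the other folds, so $\|\widehat D_a-D_a\|_{L^2}\le C\epsilon_N$. Now
$$\sqrt N\Big(\widehat\alpha-\frac1N\sum_i\varphi_i\Big)=\sum_{a=0,1}(-1)^a\big\{\widehat\theta_a^\top(\widehat D_a-D_a)+(\widehat\theta_a-\theta_a^\lambda)^\top D_a\big\}.$$
The right side has $L^2$ norm at most $C\epsilon_N^{1/2}/\lambda^2\to0$. This proves the claim about mean squared error.

We also have $E(\widehat\varphi_i-\varphi_i)^2\le C\epsilon_N^2/\lambda^4\to0$, $|\varphi_i|\le C/\lambda$, and $\lambda^2\sqrt N\to\infty$. Chebyshev's inequality gives $\widehat\sigma^2-\sigma^2\to_p0$. When $V(X)\ge v$, the Berry–Esseen error for the $\varphi_i$ is at most $C/(\lambda\sqrt{Nv})\to0$. All these bounds are uniform, and none uses blindness of the learner. ∎

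### B Proof of Proposition 2

When $r=0$, $\Gamma(u)=(qu_1+pu_0)^2/(pq)$. Put $\mu^\dagger=q\mu_1+p\mu_0=m+(q-p)\tau$. Taking $f_a=g+E[\mu_a-g]$ in (2) gives, for any scalar feature $g$,
$$V_{\rm lin}(g)\le\operatorname{Var}\varphi_f=V(X)+\frac{\operatorname{Var}(\mu^\dagger-g)}{pq}. \tag{10}$$
This settles the case $p=q$, so assume $p<q$.

Fix $x$, and let $F_{0,x}$ be the conditional law in arm 0. Since $F_x\ge qF_{0,x}$, we have $F_x^{-1}(u)\le F_{0,x}^{-1}(u/q)$ for $u<q$. Therefore
$$(q-p)(\nu-\mu_0)\le q\int_{p/q}^1\{F_{0,x}^{-1}(u)-\mu_0\}\,du\le\sigma_0\sqrt{p(q-p)}.$$
The last step is Cauchy–Schwarz: the integral is the covariance of $F_{0,x}^{-1}(U)$ and $1\{U>p/q\}$ for a uniform $U$. Replacing $Y$ by $-Y$ gives the same bound for $(q-p)(\mu_0-\nu)$.

Substitute $m=\mu_0+p\tau$ into (1) and use $q+p(q-p)=1-2p^2$. This yields
$$\mu^\dagger-g^\star=\frac{q-p}{1-2p^2}\big\{q\tau+(q-p)(\nu-\mu_0)\big\}.$$
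The standard deviation of the term in braces is at most
$$q\sqrt{\operatorname{Var}\tau}+\sqrt{pq(q-p)}\sqrt{E\sigma_0^2/q}\le\sqrt{q(1-2p^2)\,V(X)},$$
again by Cauchy–Schwarz. By (10),
$$V_{\rm lin}(g^\star)\le\Big\{1+\frac{(q-p)^2}{p(1-2p^2)}\Big\}V(X)=\frac{q(p^2+q^2)}{p(1-2p^2)}V(X).\qquad∎$$

### C Proof of Theorem 1

Write $V=V(Z)$. We start from the submodel that is least favorable when only $Z$ is observed. It makes $T$ depend on $W$, so it is not a randomized experiment. We repair this dependence in a way that a blind pipeline cannot detect.

**Step 1: two families.** Let $\psi=w_T(Y-\mu_T(Z))+\tau(Z)-\alpha$. It is bounded and satisfies
$$E\psi=0,\qquad E\psi^2=E[w_TY\psi]=V,\qquad E[\psi\mid Z,T]=\tau(Z)-\alpha .$$
For arms with $\pi_a>0$, define $\xi(w,a)=E[\psi\mid W=w]-E[\psi\mid W=w,T=a]$. Since $T$ is independent of $W$,
$$\sum_a\pi_a\xi(w,a)=0,\qquad E[\xi(W,a)\mid Z]=0. \tag{11}$$
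Let $\Pi(dw,a,dy)=P(dw)\,\pi_a\,\rho_{z(w)}(dy)$, so that $P\ge2\gamma\Pi$. Choose $t_0$ with $t_0\|\psi\|_\infty\le1/4$ and $t_0\|\xi\|_\infty\le\gamma$, and set
$$Q_t=(1+t\psi)P,\qquad P_t=Q_t+t\xi\,\Pi .$$
These are probability measures, and $|dP_t/dP-1|\le C|t|$.

The $(W,T)$ marginal of $P_t$ is $(1+tE[\psi\mid W=w])P(dw)\pi_a$. Thus $T$ is independent of $W$ with the correct shares. By (11), $P_t$ and $Q_t$ have the same $(T,Y)$ marginal. Hence
$$\alpha(P_t)=E_{Q_t}[w_TY]=\alpha+tV.$$

**Step 2: flagged users.** Write
$$Q_t=\gamma\Pi+(Q_t-\gamma\Pi),\qquad P_t=(\gamma+t\xi)\Pi+(Q_t-\gamma\Pi).$$
All four components are nonnegative. Give user $i$ the flag $H_i=1$ if the user is drawn from the first component, and $H_i=0$ otherwise. Let $Q_{t,j}$ and $P_{t,j}$ be the laws of the flagged sample, padded at $j$, together with $\omega$.

For one user, the likelihood ratio of $Q_{t,j}$ to $Q_{0,j}$ is within $2|t|\|\psi\|_\infty$ of one, because $P-\gamma\Pi\ge P/2$. For $|t|\le h/\sqrt N$ it follows that
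$$E_{Q_{0,j}}\big(dQ_{t,j}/dQ_{0,j}\big)^2\le(1+Ct^2)^N\le e^{Ch^2}. \tag{12}$$

Let $\mathcal D$ consist of $\omega$, all the $(H_i,Z_i,Y_i)$, and the $X_i$ of unflagged users. Let $\mathcal D^+$ also contain the $T_i$ of unflagged users. The first identity in (11) shows that $P_{t,j}$ and $Q_{t,j}$ agree in two respects:

- $\mathcal D^+$ has the same law under both.
- Given $\mathcal D^+$, the entries $X_{il}$ of the flagged users are independent with laws $P(W\in\cdot\mid Z_i)$.

The two laws differ only in the arms of the flagged users. Given everything else, these are independent. Their probabilities are $\pi_a$ under $Q_{t,j}$, and $\pi_a\{1+t\xi(X_{ij},a)/\gamma\}$ under $P_{t,j}$.

**Step 3: a neglected column.** Given $\mathcal D$, the message is a function of the flagged entries. Let $\iota_l(\mathcal D)$ be the mutual information between $M$ and column $l$ of these entries, under the product law just described. This function of $\mathcal D$ does not depend on $(t,j)$. The columns are independent, so
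$$\sum_l\iota_l(\mathcal D)\le Nb\log2 .$$
At $t=0$, condition (a) and the form of $\Pi$ imply that $W$ given $(H,Z,Y)$ has law $P(W\in\cdot\mid Z)$, like each decoy. Hence the law of $\mathcal D$ under $Q_{0,j}$ does not depend on $j$. We may therefore fix $j$ with
$$E_{Q_{0,j}}\,\iota_j(\mathcal D)\le Nb/d. \tag{13}$$

**Step 4: the repair is undetectable.** Condition on $\mathcal D^+$, number the flagged users $1,\dots,n$, and put $U_i=X_{ij}$. The message has the same law under both families. Apply the chain rule, and bound each Kullback–Leibler divergence by the corresponding $\chi^2$ divergence. The divergence of the law of $(M,T_1,\dots,T_n)$ under $P_{t,j}$ from its law under $Q_{t,j}$ is then at most
$$\frac{t^2}{\gamma^2}\sum_{i,a}\pi_aE\big(E[\xi(U_i,a)\mid M,T_{<i}]\big)^2\le\frac{t^2}{\gamma^2}\sum_{i,a}\pi_aE\big(E[\xi(U_i,a)\mid M,U_{<i}]\big)^2 ,$$
with expectations under $P_{t,j}$. The inequality is Jensen's, since $T_{<i}$ is independent of $(U_i,M)$ given $U_{<i}$.

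By the second identity in (11), $\xi(U_i,a)$ is centered. Pinsker's inequality therefore bounds each expectation on the right by $2\|\xi\|_\infty^2I(U_i;M,U_{<i})$. These informations sum to $\iota_j(\mathcal D)$, because the $U_i$ are independent. A second use of Pinsker's inequality bounds the conditional total variation distance by $C|t|\sqrt{\iota_j(\mathcal D)}$.

The estimate is a function of $(\mathcal D^+,M,T_1,\dots,T_n)$. Average over $\mathcal D^+$, and apply Cauchy–Schwarz with (12) and (13). The laws of $\widehat\alpha$ under $P_{t,j}$ and $Q_{t,j}$ are then within total variation distance
$$C|t|\,E_{Q_{t,j}}\sqrt{\iota_j(\mathcal D)}\le Che^{Ch^2}\sqrt{b/d}. \tag{14}$$

**Step 5: the parametric bound.** Clip $\widehat\alpha$ to the interval $\alpha\pm Vh/\sqrt N$. This cannot increase the loss $N(\widehat\alpha-\alpha-tV)^2$, and it bounds that loss by $4V^2h^2$. By (14), the risks of the clipped estimate under $P_{t,j}$ and $Q_{t,j}$ differ by at most $Ce^{Ch^2}\sqrt{b/d}$.

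We use the van Trees inequality (Gill and Levit, 1995). Consider a smooth model with Fisher information $I(t)$, and an absolutely continuous prior density $\Lambda$ that vanishes at the ends of its interval. Every estimator of $\alpha+tV$ has Bayes mean squared error at least
$$V^2\Big/\Big(\int I\Lambda+\int\Lambda'^2/\Lambda\Big).$$
Without the flags, the padded family $Q_t$ has $I(t)=NE[\psi^2/(1+t\psi)]\le NV(1+C|t|)$. The squared-cosine prior on $[-h/\sqrt N,h/\sqrt N]$ has $\int\Lambda'^2/\Lambda\le10N/h^2$. Under $Q_{t,j}$, the Bayes risk for the scaled loss is therefore at least
$$\frac{V^2}{V+CVh/\sqrt N+10/h^2}\ge V-\frac{CVh}{\sqrt N}-\frac{10}{h^2}.$$
Transferring this bound to $P_{t,j}$ proves the theorem. ∎

### D Proof of Theorem 2

**Lower bound.** Take a law as in (4), and independently replace $Y$ by $0$ with probability $2\gamma$. Theorem 1 applies with $Z$ constant and $\rho$ the point mass at $0$. The padded laws lie in $\mathcal S_d$. Their efficiency bounds $V_{P_t}(W)$ converge to $V_P(W)$ as $t\to0$. Let $N\to\infty$, then $h\to\infty$, then $\gamma\to0$. For the original law we obtain
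$$\liminf_N\mathcal R_N(v)\ge\frac{V(\varnothing)}{\max\{V(W),v\}}. \tag{15}$$
Now let $v\downarrow0$ and take the supremum over laws.

**Upper bound.** Assume $R<\infty$ and fix $\eta>0$. The laws on $[-1,1]$ form a compact set under $\|\cdot\|_1$, so there is a finite $\eta$-net $F^1,\dots,F^L$. Define
$$\phi_l(F)=\frac{(2\eta-\|F-F^l\|_1)_+}{\sum_{l'}(2\eta-\|F-F^{l'}\|_1)_+}.$$
The denominator is at least $\eta$, so $\phi$ is Lipschitz.

Fix $P$. For the analysis only, draw a label $J$ with $P(J=l\mid X,T,Y)=\phi_l(F_X)$. Then generate $\widetilde Y$ from $(X,J,Y)$ and independent noise, using the quantile coupling of $F_X$ with $F^J$. Given $(X,J)$, the variable $\widetilde Y$ has law $F^J$, and $E|\widetilde Y-Y|\le2\eta$. Tildes will mark quantities computed with the outcome $\widetilde Y$.

Given $J=l$, the covariate $X$ is independent of $T$ and also of $\widetilde Y$. Apply Lemma 2 conditionally and average over $l$. This gives
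$$\widetilde V(J)-\operatorname{Var}\widetilde\tau(J)\le R\,\{\widetilde V(X,J)-\operatorname{Var}\widetilde\tau(J)\}.$$
Since $R\ge1$, we get $\widetilde V(J)\le R\,\widetilde V(X,J)$.

For any covariate $Z$ we have $V(Z)=E\psi^2$, with $\psi$ as in Appendix C. The map $Y\mapsto\psi$ is linear, and it is bounded on $L^1$ and on $L^\infty$ by constants depending only on the shares. Hence $|V(Z)-\widetilde V(Z)|\le C\eta$. Also $V(X,J)=V(X)$. Therefore
$$V(J)\le R\,V(X)+C\eta .$$

Let $f_a(X)=\sum_l\phi_l(F_X)E[Y\mid J=l,T=a]$, so that $f(X)=E[\mu(J)\mid X]$. By (2) and the convexity of $\Gamma$,
$$\operatorname{Var}\varphi_f\le V(X)+E\,\Gamma(\mu(X)-\mu(J))=V(J).$$
The functions $f_a$ are linear in the features, with coefficients in $[-1,1]$. Conditions ii) and iv) make the stored features uniformly consistent. Choose $\lambda$ as in Proposition 1. That proposition gives
$$NE(\widehat\alpha-\alpha)^2\le R\,V(X)+C\eta+o(1)$$
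uniformly on $\mathcal P_N$. Thus $\limsup_N\mathcal R_N(v)\le R+C\eta/v$, and $\eta$ was arbitrary. ∎

### E Proof of Theorem 3

**Case $r=0$.** If $W$ is independent of $Y$, then $g^\star$ is constant and $V_{\rm lin}(g^\star)=V(\varnothing)$. Proposition 2 gives the upper bound. In (7), $V(\varnothing)=(p^2+q^2)/(pq^2)$ and $V(W)=(1-2p^2)/q^3$, which gives equality.

**Case $r\ge q$.** In Example 2, $k_0=k_1=0$. Taking $\delta_1=\delta_0\ne0$ gives $V(W)=0<V(\varnothing)$.

**Case $0<r<p=q$.** Lemma 3 forces $x=q-r$, and so $(\delta_1+\delta_0)^2\le2qrA/(q-r)$. The numerator in (6) equals
$$A+\frac{(\delta_1+\delta_0)^2+(\delta_1-\delta_0)^2}{2q}\le\frac q{q-r}\{A+(\delta_1-\delta_0)^2\},$$
where we used $1/(p+q)\le q/(q-r)$. The matching lower bound is (9).

**An upper bound for all $0<r<q$.** Consider the quadratic
$$\chi(y)=(q-r)(1-y)(p-y)-ry(p+q-y)=qy^2-cy+p(q-r).$$
It is positive at $0$ and $1$, and negative at $p$ and $p+q$. Its roots therefore satisfy $e\in(0,p)$ and $e'\in(p+q,1)$, and
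$$\frac1e=\frac{c+\sqrt{c^2-4pq(q-r)}}{2p(q-r)}=\frac{e'q}{p(q-r)}. \tag{16}$$
We claim that $R\le1/e$. By (6), it suffices to show that $(1-e)A+\delta^\top B\delta\ge0$, where
$$B=\begin{pmatrix}1-e/p&-1\\-1&1-e/q\end{pmatrix}.$$
Take $x$ from Lemma 3, and put $\ell=(x,q-r)^\top$ and $D=qr(q-r+x)$. Since $p(p-x)\le qr$, the lemma gives $A\ge(\ell^\top\delta)^2/D$. It remains to show that $B_x=B+(1-e)\ell\ell^\top/D$ is positive semidefinite.

Its first diagonal entry is positive, since $e<p$. By the matrix determinant lemma,
$$\begin{aligned}\det B_x&=-\frac{e(p+q-e)}{pq}+\frac{1-e}D\Big\{\Big(1-\frac eq\Big)x^2+2x(q-r)+\Big(1-\frac ep\Big)(q-r)^2\Big\}\\ &\ge-\frac{e(p+q-e)}{pq}+\frac{1-e}{D}\Big(1-\frac ep\Big)(q-r)(q-r+x)=\frac{\chi(e)}{pqr}=0 .\end{aligned}$$
This proves the claim. With (16), it also proves the upper bound in (5). Note that the determinant is exactly zero at $x=0$.

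**Case $p\le r<q$.** Here $k_1=0$ and $k_0=(q-r)/(qr)$. The limit of $A$ in (8) is thus $(\ell^\top\delta)^2/D$ evaluated at $x=0$. Choose $\delta\neq0$ in the kernel of $B_0$. The ratio (6) then tends to $1/e$, so $R=1/e$.

**The lower bound in (5).** There are three cases.

- If $p\le r<q$, use (16) and $e'>p+q>1/2$.
- If $r<p$ and $p>q/2$, then $p>1/4$, and (9) suffices.
- If $r<p\le q/2$, then $q>1/2$ and $q/(q-r)\le2$. In (7), $V(W)\le1/(4q)+9/4\le11/4$. Hence $R\ge4/(11p)\ge\frac2{11}\cdot\frac q{p(q-r)}$. ∎

### F Proof of Corollary 1

Let $r=0$. By (10), $V_{\rm lin}(m)\le V(X)+(q-p)^2\operatorname{Var}\tau/(pq)$. Since $\operatorname{Var}\tau\le V(X)$, this gives $R_{\rm mean}\le1/(pq)-3$.

For the converse, let $X=(U,S)$ be independent fair signs. Up to scale, let $Y=U+\beta_TS$ with $\sum_a\pi_a\beta_a=0$. Then $m=U$, and
$$V_{\rm lin}(m)=\beta_1^2/p+\beta_0^2/q,\qquad V(X)=(\beta_1-\beta_0)^2 .$$
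If $r=0$, the choice $(\beta_1,\beta_0)=(q,-p)$ gives the ratio $1/(pq)-3$. If $r>0$, the choice $\beta_1=\beta_0=1$, $\beta_2=-(p+q)/r$ gives an infinite ratio.

The formula for $R_{\rm mean}/R$ follows by expansion. It is below $1.1$ because
$$q^2(p^2+q^2)-10p(q-p)^3=(1-7p+9p^2)^2+p^4>0 .$$
Finally, Example 1 has $V(W)>1$, so (15) gives $\liminf_N\mathcal R_N(v)\ge R$ for $v\le1$. The feature $g^\star$ is Lipschitz in $F_x$. Propositions 1 and 2 show that it attains this limit. ∎

### G Proof of auxiliary lemmas

**Lemma 1.** *If $\log d=o(N)$, then $\mathcal S_d$ satisfies condition ii).*

*Proof.* Take an $\eta$-net of $L$ laws on $[-1,1]$. Consider the $dL^2$ predictors that read one coordinate and output a net point. Minimize over them the empirical mean of the bounded loss $\int_{-1}^1(F(y)-1\{Y\le y\})^2dy$.

The excess risk of a predictor $F'$ is $E\int(F'_X-F_X)^2$. It is at least $\frac12E\|F'_X-F_X\|_1^2$, and it is at most $\eta$ for the best candidate. By Hoeffding's inequality and a union bound, the minimizer has expected excess risk at most $\eta+C\sqrt{\log(2dL^2)/N}$. Let $\eta\to0$ slowly. ∎

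**Lemma 2.** *Suppose $R<\infty$. If a covariate $W$, not necessarily binary, is independent of $T$ and independent of $Y$, then $V(\varnothing)\le R\,V(W)$.*

*Proof.* After discarding a null set, the pooled law $F_w$ is the same for all $w$. Changing the law of $W$, with the conditional laws of $(T,Y)$ held fixed, then preserves both independences. Put $\Theta(u)=u_1^2/p+u_0^2/q-R(u_1-u_0)^2$. We have
$$V(\varnothing)-R\,V(W)=E[(1-R)s+\Theta(\mu)]-\Theta(E\mu). \tag{17}$$
The determinant of $\Theta$ is $\{1-R(p+q)\}/(pq)$, which is nonpositive by (9). So $\Theta=\ell_+^2-\ell_-^2$ for two linear forms, possibly zero.

The mean of a bounded random vector is a finite convex combination of its values. We can therefore give $W$ finite support without changing (17). Consider the polytope of laws on this support that have the same value of $E\ell_+(\mu)$. On it, (17) is a convex function of the law, so it is maximized at a vertex. A vertex has at most two atoms. There (17) is nonpositive by the definition of $R$. ∎

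**Lemma 3.** *Let $r<q$. For every law as in (6), there is an $x$ with $(p-r)_+\le x\le\min(p,q-r)$ and*
$$\{x\delta_1+(q-r)\delta_0\}^2\le\{px(p-x)+qr(q-r)\}\,A .$$

*Proof.* The law of $Y$ is the same for both values of $W$. We can thus construct $(Y,T_+,T_-)$ on an atomless probability space so that $(T_\pm,Y)$ has the law of $(T,Y)$ given $W=\pm1$. Let $o_{aa'}=P(T_+=a,T_-=a')$ and $o=\min(o_{01},o_{10})$. Since $P(T_\pm=2)=r$,
$$o_{00}+o\ge q-r,\qquad o_{11}+o\ge p-r .$$
Put $y=\min(o,q-r)$. These inequalities let us choose an event $\mathcal E$ consisting of mass $y$ from each of the cells $01$ and $10$, mass $q-r-y$ from the cell $00$, and mass $(p-r-y)_+$ from the cell $11$. For both signs,
$$x_0:=P(\mathcal E,T_\pm=0)=q-r,\qquad x_1:=P(\mathcal E,T_\pm=1)=\max(y,p-r).$$
Set $x=x_1$, which lies in the stated range. Two applications of Cauchy–Schwarz give
$$\begin{aligned}\Big|E[Y1_{\mathcal E}]-\sum_{a=0,1}x_a\mu_a(\pm1)\Big|&=\Big|\sum_{a=0,1}\pi_a\operatorname{Cov}(Y,1_{\mathcal E}\mid T_\pm=a)\Big|\\ &\le\sum_{a=0,1}\sigma_a(\pm1)\sqrt{x_a(\pi_a-x_a)}\le\sqrt{s_\pm}\,\Big\{\sum_{a=0,1}\pi_ax_a(\pi_a-x_a)\Big\}^{1/2}.\end{aligned}$$
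Combine the two signs by the triangle inequality, and use $(\sqrt{s_+}+\sqrt{s_-})^2\le A$. ∎
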